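\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ext}{\textsc{ExtractMin}}
\newcommand{\Upd}{\textsc{Update}}
\newcommand{\Del}{\textsc{Delete}}
\newcommand{\Ins}{\textsc{Insert}}
\newcommand{\Batch}{\textsc{Batch}}
\newcommand{\Admit}{\textsc{Admit}}
\newcommand{\Refresh}{\textsc{Refresh}}
\newcommand{\Eval}{\textsc{Eval}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\PT}{\mathsf{P}}

\title{A Parallel Priority Queue with Fast Mixed Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parallel bucket heap of Berney, Iacono, Karsin and Sitchinava performs a batch of $d$ updates in $O(\log d)$ depth, but updates that alternate with extractions are processed one at a time.
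We ask whether an arbitrary sequence of $d$ updates, deletions and extractions, whose arguments are given in advance, can be executed in parallel with exactly its sequential results.
The answer depends on the definition of an update.

If an update overwrites the old priority, we give a deterministic priority queue for up to $n \ge d$ elements that executes any such batch in $O((\log d\log\log d)^2)$ worst-case depth on a CREW PRAM.
Its work is $O(d\log n)$, which is optimal for comparison-based queues.
With $P$ processors and block size $B$, it uses $O(\frac{d\log n}{PB}+\log^4 d)$ amortized parallel I/Os per batch.
We then classify all eight update rules that depend only on whether the element is present and on which priority is smaller.
In particular, evaluating a batch is $\PT$-complete for the usual insert-or-decrease rule, and complete for the comparator circuit class $\CC$ for a decrease that ignores absent elements.
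\end{abstract}

\section{Introduction}
Parallel priority queues put many processors to use in two ways: they speed up a single operation, or they accept a batch of operations of one kind.
The parallel bucket heap, designed for GPUs by Berney, Iacono, Karsin and Sitchinava~\cite{berney}, does both.
Its levels work as a pipeline, and its \textsc{BulkUpdate} operation applies $d$ updates in $O(\log d)$ depth.
However, a sequence of $d$ operations in which updates and extractions alternate still takes $\Omega(d)$ depth, and its parallel I/O bound contains a term $d/B$ that does not decrease with the number of processors.

In this work, we ask whether a bulk operation can contain extractions as well.
Updates of different elements commute, which makes them easy to batch.
Extractions destroy this property.
A deletion has an effect only if no earlier extraction has taken its element; this influences what the next extraction takes, which decides whether a later deletion has an effect, and so on.
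Such sequences arise, for example, in replaying the trace of a scheduler whose jobs can be cancelled or given new priorities.
Throughout, the arguments of all operations in a batch are known when it is submitted.
Our results therefore do not shorten Dijkstra's algorithm, which computes its updates from the extracted elements.

\subsection{Greedy Scheduling}
A sequence of priority queue operations can be read as a scheduling instance (Section~\ref{sec:seq}).
Each unit job has a priority and an interval of time slots, and each slot serves the best job available.
The result is a greedy matching in a convex bipartite graph.

When the best job is the one with the earliest deadline, this is the maximum matching algorithm of Glover~\cite{glover}.
Dekel and Sahni~\cite{dekel} parallelize it in $O(\log^2 N)$ time for instances of size $N$, using two sweeps of a binary tree.
Sequences with only insertions and extractions can be cast in this form, but in general priorities and deadlines are unrelated.
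Jung, Serna and Spirakis~\cite{jung} compute the lexicographically first matching in $\NC$ for a special kind of convex bipartite graph that arises in two-processor scheduling.
In arbitrary bipartite graphs, lexicographically first maximal matching is $\CC$-complete, and is conjectured not to be in $\NC$~\cite{cfl,mayr}.
We know of no earlier $\NC$ algorithm for arbitrary intervals and priorities.

\subsection{Priority Queues}
\label{sec:pq}
A queue holds elements $(v,p)$, each with a \emph{value} $v$ and a \emph{priority} $p$.
The values in a queue are distinct, and elements are ordered by priority, with ties broken by value.
Following~\cite{berney}, the operations are:
\begin{itemize}
\item \Ext{} removes and returns the smallest element, or reports that the queue is empty;
\item $\Del(v)$ removes the element with value $v$, if there is one;
\item $\Upd(v,p)$ performs $\Del(v)$ and then adds $(v,p)$.
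\end{itemize}
We add the operation $\Batch(\sigma)$, where $\sigma$ is a sequence of at most $d$ of these operations.
It must return the same results, and leave the same queue, as executing $\sigma$ in order.

We call this definition of \Upd{} the \emph{overwrite rule}.
The tournament tree~\cite{kumar}, the bucket heap~\cite{bfmz} and the buffer heap~\cite{chowdhury} use the \emph{minimum rule}: an absent value is inserted, and a present value keeps the smaller of its two priorities.
Berney et al.\ assume that updates never increase a priority, in which case the two rules agree, and they note that timestamps remove this assumption.

Brodal, Tr\"aff and Zaroliagis~\cite{btz} perform single operations in constant parallel time.
Batches of one kind of operation are supported by many structures~\cite{deo,hubschle,pinotti}.
Bingmann, Keh and Sanders~\cite{bingmann} obtain parallelism in external memory by separating bulk insertions from bulk extractions.
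Parallel combining~\cite{aksenov} accepts concurrent requests of both kinds, but may choose the order in which they take effect.
In the sequential setting, Berendsohn, Gorbachev and Kozma~\cite{sync} study the problem of finding the contents of a heap after a given sequence of insertions and extractions.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Data structure & Depth & Work & Parallel I/Os\\
\hline
Bucket heap~\cite{bfmz} & $O(d\log n)$ & $O(d\log n)$ & $O(\frac dB\log\frac nB)$\\
\hline
Parallel priority queue~\cite{btz} & $O(d)$ & $O(d\log n)$ & --\\
\hline
Parallel bucket heap~\cite{berney} & $O(d)$ & $O(d\log n)$ & $O(\frac{d\log(n/M)}{PB}+\frac dB)$\\
\hline
This work & $O((\log d\log\log d)^2)$ & $O(d\log n)$ & $O(\frac{d\log n}{PB}+\log^4 d)$\\
\hline
\end{tabular}
\caption{Cost of $d$ interleaved operations on a queue of at most $n$ elements.
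For the parallel bucket heap, the bulk size is set to $1$ for depth and work, and to $\Theta(M)$ for I/Os.
Unlike ours, the earlier structures do not need the $d$ operations in advance.}
\label{tab}
\end{table}

\subsection{Models of Computation}
\label{sec:models}
We measure \emph{work} and \emph{depth} on the CREW PRAM~\cite{jaja}.
An algorithm with work $W$ and depth $D$ runs in $O(W/P+D)$ steps on $P$ processors~\cite{brent}.
Values and priorities are only copied and compared.
We write $\log x$ for $\max(1,\log_2x)$.

On arrays of length $k$, the following primitives take $O(k)$ work.
Prefix sums (including segmented sums and broadcasts) and compaction have depth $O(\log k)$~\cite{jaja}.
Merging two sorted arrays, which also ranks each in the other, has depth $O(\log\log k)$~\cite{kruskal}.
Selection has depth $O(\log k\log^*k)$~\cite{cole}.
A \emph{pass} is one prefix sum, compaction or merge, together with a constant amount of computation per record.
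Merge sort consists of $O(\log k)$ passes.

In the Parallel External Memory (PEM) model~\cite{pem}, each of $P$ processors has a private memory of size $M$, and exchanges blocks of size $B$ with a shared external memory.
In one \emph{parallel I/O}, every processor may transfer one block.
We allow concurrent reads but not concurrent writes, and assume $M\ge cB$ for a sufficiently large constant $c$.

A \emph{comparator circuit} is a set of wires with Boolean initial values, and a sequence of gates, each replacing the values $x,y$ of two wires by $x\wedge y$ and $x\vee y$.
The class $\CC\subseteq\PT$ consists of the problems that reduce to finding the final value of a wire~\cite{cfl,mayr}.
Evaluating a topologically ordered circuit of two-input NAND gates, or of two-input NOR gates, is $\PT$-complete~\cite{ghr}.
All reductions use logarithmic space.

\subsection{Our Contributions}
We present the \emph{mixed-batch heap}, which supports \Batch{} under the overwrite rule, for parameters $d\le n$ fixed in advance (see Table~\ref{tab}).
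It has optimal work and worst-case depth $O((\log d\log\log d)^2)$, independent of $n$ (Theorem~\ref{thm:pram}).
Its amortized I/O bound holds for any number of processors and has no $d/B$ term (Theorem~\ref{thm:pem}), although its first term has $\log n$ where~\cite{berney} has $\log(n/M)$.

There are two main ingredients.
First, once a piece of the sequence has been evaluated on an empty queue, the effect of any initial contents is described by a single counter with the recurrence $a\gets a+[a<D]$, where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise.
Second, this recurrence can be solved with linear work in nearly logarithmic depth.
We combine them in two tree sweeps, in the manner of Dekel and Sahni~\cite{dekel}.

We also show that the update rule is essential (Theorem~\ref{thm:rules}).
Among eight natural rules, evaluation is in $\NC$ for the overwrite rule and for the rule that does nothing, is $\CC$-complete for three rules, and is $\PT$-complete for the other three.
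The minimum rule is in the last group, even though the bucket heap supports it at the same cost as overwriting.

Section~\ref{sec:heap} describes the data structure, Section~\ref{sec:analysis} analyzes it in the PRAM and PEM models, Section~\ref{sec:rules} treats the other update rules, and Section~\ref{sec:conclusion} concludes.

\section{Mixed-Batch Heap}
\label{sec:heap}
We first show how to evaluate a sequence on an empty queue.
We then add a hierarchy of buckets that supplies each batch with the few stored elements that it can extract.

\subsection{Sequential Schedules}
\label{sec:seq}
A \emph{scheduling instance} has \emph{slots} $1,\dots,m$ and a totally ordered set of \emph{jobs}.
Each job $j$ has a \emph{window} $I_j=[r_j,e_j]$ of slots.
The \emph{schedule} $\theta$ is defined slot by slot: slot $t$ \emph{serves} the smallest job $\theta_t$ whose window contains $t$ and which has not been served earlier.
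If there is no such job, then $\theta_t=\infty$.
Removing jobs that are never served does not change the schedule.

A sequence of operations gives an instance with one slot for each \Ext.
An $\Upd(v,p)$ at position $i$ gives a job, and jobs are ordered lexicographically by $(p,v,i)$.
The window of this job consists of the extractions that follow position $i$ and precede the next \Upd{} or \Del{} of $v$, if there is one.
Under the overwrite rule, the queue at slot $t$ holds exactly the unserved jobs whose windows contain $t$.
Hence the $t$-th \Ext{} returns the element of $\theta_t$.
We discard jobs with empty windows, and make $m$ a power of two by appending slots that lie in no window.

\begin{lemma}
\label{lem:order}
Let $E_j=\{t:\theta_t\ge j\}$.
A job $j$ of the instance is served if and only if $E_j\cap I_j\neq\emptyset$, and in that case it is served at the first slot of $E_j\cap I_j$.
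\end{lemma}
\begin{proof}
Slots outside $E_j$ serve smaller jobs, so $j$ can only be served in $E_j\cap I_j$.
At the first slot $t$ of this set, $j$ is still available, so $\theta_t\le j$.
Since $t\in E_j$, we have $\theta_t=j$.
\end{proof}

Let $w$ be an interval of slots, and let $J_w=\{j:r_j\in w\}$.
A job $j$ is \emph{old} for $w$ if $r_j<\min w\le e_j$.
For a set $O$ of old jobs, let $\theta^{w,O}$ be the schedule of $J_w\cup O$ on the slots of $w$, with all windows restricted to $w$.
Write $\theta^w=\theta^{w,\emptyset}$, and let $A_w$ be the set of jobs served by $\theta^w$.
For every job $j$, define its \emph{bound}
\[
D^w_j=\bigl|\{t\in w:\ t\le e_j\ \text{ or }\ \theta^w_t<j\}\bigr|.
\]
The bounds do not depend on $O$, and $D^w_j=|w|$ if $e_j\ge\max w$.

\begin{theorem}
\label{thm:counter}
Let $O$ be a set of old jobs for $w$, let $\theta'=\theta^{w,O}$, and let $a(j)$ be the number of jobs smaller than $j$ that $\theta'$ serves.
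For every job $j$:
\begin{enumerate}
\item[(i)] $\theta'$ serves $j$ if and only if $j\in A_w\cup O$ and $a(j)<D^w_j$;
\item[(ii)] $|\{t\in w:\ t\le e_j\text{ or }\theta'_t<j\}|=\max(a(j),D^w_j)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $E_j=\{t\in w:\theta^w_t\ge j\}$ and $E'_j=\{t\in w:\theta'_t\ge j\}$.
We show by induction, in increasing order of jobs, that $E'_j$ is a \emph{suffix} of $E_j$, i.e., it is obtained by removing some number of the earliest slots.
For the smallest job, both sets equal $w$.
In passing from $j$ to the next job, each set loses the slot, if any, at which its schedule serves $j$.
We apply Lemma~\ref{lem:order} in three cases.

Suppose $j\notin A_w\cup O$.
Either $j\notin J_w$, or $I_j$ misses $E_j$ and therefore misses $E'_j$.
Neither schedule serves $j$, and neither set changes.

Suppose $j\in O$.
Then $E_j$ does not change.
If $E'_j$ contains a slot that is at most $e_j$, then $\theta'$ serves $j$ at $\min E'_j$; otherwise it does not serve $j$.
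In both cases a suffix remains.

Suppose $j\in A_w$, and let $t=\min(E_j\cap I_j)$ be its slot in $\theta^w$.
If $t\in E'_j$, then $\theta'$ also serves $j$ at $t$, and both sets lose $t$.
If $t\notin E'_j$, then all of $E'_j$ lies after $t\ge r_j$.
Thus $E'_j$ is a suffix of $E_j\setminus\{t\}$, and $\theta'$ treats $j$ exactly as in the previous case.

This completes the induction.
The cases also show that $\theta'$ serves $j$ if and only if $j\in A_w\cup O$ and $E'_j$ contains a slot that is at most $e_j$.

Now $E'_j$ is a suffix of $E_j$ of size $|w|-a(j)$, and $\{t\in E_j:t>e_j\}$ is a suffix of size $|w|-D^w_j$.
The first contains a slot outside the second if and only if it is longer, which proves~(i).
Their intersection has size $|w|-\max(a(j),D^w_j)$, and its complement in $w$ is the set in~(ii).
\end{proof}

\subsection{Parallel Schedules}
The \emph{counter problem} of length $k$ is, given integer bounds $D_1,\dots,D_k$, to compute
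\[
a_0=0,\qquad a_i=a_{i-1}+[a_{i-1}<D_i]\quad(1\le i\le k).
\]
Define $\Admit(w,O)$ as follows: list the jobs of $A_w\cup O$ in increasing order, solve the counter problem for their bounds $D^w_j$, and return the jobs at which the counter increases.
By Theorem~\ref{thm:counter}(i), these are the jobs served by $\theta^{w,O}$.

We build a complete binary tree over the slots, and identify each node with its interval.
Node $w$ stores three sorted lists:
\begin{itemize}
\item the served jobs $A_w$;
\item the leftover jobs $U_w=\{j\in J_w\setminus A_w:e_j>\max w\}$;
\item the list $C_w$ of all jobs with $e_j\in w$, whether or not they are in $J_w$, each with its bound $D^w_j$.
\end{itemize}
Every job of $A_w\cup O$ is either in $C_w$ or has bound $|w|$, so these lists suffice for \Admit.
Algorithm~\ref{alg:schedule} computes them bottom-up, and then distributes the served jobs to their slots top-down.

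\begin{algorithm}[t]
\small
\caption{\textsc{Schedule}}
\label{alg:schedule}
\begin{algorithmic}[1]
\Statex \textbf{Precondition:} all windows are non-empty, and $m$ is a power of two
\Statex \textbf{Postcondition:} $Y_w$ is the set of jobs that the schedule $\theta$ serves in $w$, for every node $w$
\For{each leaf $w=\{t\}$, in parallel}
  \State $A_w\gets\{\min J_w\}$, or $\emptyset$ if $J_w=\emptyset$
  \State $U_w\gets\{j\in J_w\setminus A_w:e_j>t\}$; \ $D^w_j\gets1$ for all $j\in C_w$
\EndFor
\For{each internal node $w$ with children $L,R$, bottom-up, one level at a time}
  \State $Y\gets\Admit(R,U_L)$; \ let $a(j)$ be the number of jobs in $Y$ smaller than $j$
  \State $A_w\gets A_L\cup Y$
  \State $U_w\gets\{j\in(U_L\cup A_R\cup U_R)\setminus Y:e_j>\max w\}$
  \State $D^w_j\gets D^L_j+a(j)$ for all $j\in C_L$
  \State $D^w_j\gets|L|+\max(a(j),D^R_j)$ for all $j\in C_R$; \ $C_w\gets C_L\cup C_R$
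\EndFor
\State $Y_{\mathrm{root}}\gets A_{\mathrm{root}}$
\For{each internal node $w$ with children $L,R$, top-down, one level at a time}
  \State $Y_L\gets\Admit(L,\{j\in Y_w:r_j<\min w\})$; \ $Y_R\gets Y_w\setminus Y_L$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:correct}
Algorithm~\ref{alg:schedule} satisfies its postcondition.
In particular, its leaves give $\theta$.
\end{lemma}
\begin{proof}
The lists at the leaves follow from the definitions.
At an internal node, $\theta^w$ agrees with $\theta^L$ on $L$ and with $\theta^{R,U_L}$ on $R$.
Hence $Y$ is the set that it serves in $R$, and $A_w$ and $U_w$ are correct.
If $e_j\in L$, then $L$ contributes $D^L_j$ slots to $D^w_j$, and $R$ contributes the $a(j)$ slots that serve smaller jobs.
If $e_j\in R$, then all of $L$ contributes, and the contribution of $R$ is given by Theorem~\ref{thm:counter}(ii).

For the second sweep, $\theta^{\mathrm{root}}=\theta$.
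Suppose $Y_w$ is correct.
On $L$, the schedule $\theta$ equals $\theta^{L,O^*}$, where $O^*$ is the set of old jobs for $L$ that $\theta$ has not served before $L$.
The set $O=\{j\in Y_w:r_j<\min w\}$ is contained in $O^*$, and no job of $O^*\setminus O$ is served in $L$.
Therefore $\theta^{L,O}=\theta^{L,O^*}$, and both $Y_L$ and $Y_R$ are correct.
\end{proof}

\subsection{Buckets and Signal Buffers}
Let $n\ge d$ bound the size of the queue, which is initially empty.
To store the queue between batches, we use the geometric levels of the bucket heap~\cite{bfmz,chowdhury} and run them as a pipeline, as in~\cite{berney}.
Our levels hold read-only snapshots, so adjacent levels can work at the same time.

Let $Q_t$ be the queue after batch $t$.
A \emph{change list} is sorted by value, and assigns to each of its values either a priority or the mark ``absent''.
Applying it to a value-sorted set of elements takes $O(1)$ passes.
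So does composing two change lists, where the later entry for a value prevails.
Let $\Delta_t$ be the change list that gives the state in $Q_t$ of every value named or extracted in batch $t$.
It has at most $d$ entries and transforms $Q_{t-1}$ into $Q_t$.

Let $K_i=4\cdot2^id$, and let $q\ge0$ be the least integer with $K_q\ge n$.
For $0\le i\le q$ and each multiple $t$ of $2^i$, we define:
\begin{itemize}
\item the \emph{bucket} $B_i(t)$, holding the $K_i$ smallest elements of $Q_t$ (all of them, if there are fewer), sorted by value;
\item the \emph{signal buffer} $S_i(t)$, the composition of $\Delta_{t-2^i+1},\dots,\Delta_t$.
\end{itemize}
For $t\le0$, all of these sets are empty.
For $t>0$, they are computed by Algorithm~\ref{alg:refresh}.

\begin{algorithm}[t]
\small
\caption{$\Refresh(i,t)$}
\label{alg:refresh}
\begin{algorithmic}[1]
\Statex \textbf{Precondition:} $t$ is a positive multiple of $2^i$, and the lists read below are available
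\Statex \textbf{Postcondition:} $S_i(t)$ and $B_i(t)$ are available
\State $S_i(t)\gets\Delta_t$ if $i=0$, and otherwise the composition of $S_{i-1}(t-2^{i-1})$ and $S_{i-1}(t)$
\If{$i<q$}
  \State $t'\gets$ the multiple of $2^{i+1}$ in $\{t-4\cdot2^i,\ t-3\cdot2^i\}$; \ $X\gets B_{i+1}(t')$
\Else
  \State $t'\gets t-2^i$; \ $X\gets B_q(t')$
\EndIf
\State apply $S_i(t'+2^i),\dots,S_i(t)$ to $X$, in this order \Comment{At most four lists}
\State $B_i(t)\gets$ the $K_i$ smallest elements of $X$
\end{algorithmic}
\end{algorithm}

To execute the $t$-th batch $\sigma$, we prefix it with one \Upd{} for each element of $B_0(t-1)$.
We evaluate the resulting sequence, of length at most $5d$, on an empty queue using \textsc{Schedule}.
We then label each successful \Ext{} with the value that it returned, and sort the operations of $\sigma$ by value and position.
The last operation on each value gives its entry in $\Delta_t$.

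\subsubsection{Parallel Execution Sequence}
Round $t$ consists of a maintenance stage, followed by the execution of batch $t$.
We spread $\Refresh(i,t)$ over the maintenance stages of the $2^i$ rounds $t+2^i,\dots,t+2^{i+1}-1$.
Thus each level runs one \Refresh{} at a time.

\begin{theorem}
\label{thm:pipeline}
In this execution sequence, every \Refresh{} satisfies its precondition and postcondition, and every batch returns the results of its sequential execution.
\end{theorem}
\begin{proof}
$\Refresh(i,t)$ starts in round $t+2^i$, after $\Delta_t$ has been computed.
Both $\Refresh(i-1,t)$ and $\Refresh(i,t-2^i)$ end in round $t+2^i-1$.
$\Refresh(i+1,t')$ ends in round $t'+4\cdot2^i-1\le t+2^i-1$.
Hence all inputs are available.
Moreover, $B_0(t-1)$ is completed in the maintenance stage of round $t$.
We prove correctness by induction over the execution.

If $X$ initially holds all of $Q_{t'}$, as it does for $i=q$, then the change lists turn it into $Q_t$.
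Otherwise, $X$ starts with the $2K_i$ smallest elements of $Q_{t'}$.
The change lists name at most $4\cdot2^id=K_i$ values, so at least $K_i$ of these elements are untouched.
Afterwards $X\subseteq Q_t$, and every element of $Q_t\setminus X$ lies in $Q_{t'}\setminus B_{i+1}(t')$, so it is larger than those $K_i$ elements.
Hence $B_i(t)$ is correct.

Finally, each operation removes at most one element.
If $B_0(t-1)\ne Q_{t-1}$, then some of the $4d$ elements of $B_0(t-1)$ remain throughout batch $t$.
No element of $Q_{t-1}\setminus B_0(t-1)$ is then ever the minimum, and omitting these elements does not change any result.
\end{proof}

\section{Analysis}
\label{sec:analysis}
\subsection{PRAM Analysis}
The main task is to solve the counter problem.
We first describe a block of steps for all starting values at once, at the price of a logarithmic factor in work.
We then remove this factor.
Lengths are padded to powers of two by appending arbitrary steps.

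\begin{lemma}
\label{lem:thresholds}
For any bounds $D_1,\dots,D_k$, there are distinct integer \emph{thresholds} $x_1,\dots,x_k$ such that, if the counter starts at $a\in\mathbb Z$, then step $i$ increases it if and only if $a<x_i$.
If the bounds are strictly increasing, then $x_i=D_i$.
The thresholds can be computed in sorted order, labeled by their steps, in $O(\log k\log\log k)$ depth and $O(k\log k)$ work.
\end{lemma}
\begin{proof}
Each map $a\mapsto a+[a<D_i]$ is non-decreasing on $\mathbb Z$.
Hence the counter before step $i$ is a non-decreasing function of the starting value, and differs from it by less than $i$.
Let $x_i$ be the least starting value for which it is at least $D_i$.
The final value of the counter is the non-decreasing function
\begin{equation}
\label{eq:F}
F(a)=a+|\{i:a<x_i\}|.
\end{equation}
Since $0\le F(a)-F(a-1)=1-|\{i:x_i=a\}|$, the thresholds are distinct.
If the bounds are strictly increasing, a counter that starts at $D_i-1$ or at $D_i$ is unchanged before step $i$, so $x_i=D_i$.

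To compute the thresholds, split the steps into two halves and recurse on both in parallel.
Let $F$ now denote the map of the first half, and let $y_1<\dots<y_h$ be its thresholds.
These remain valid for the whole sequence.
A threshold $y$ of the second half becomes $G(y)=\min\{a:F(a)\ge y\}$.
The numbers $z_u=F(y_u)=y_u+h-u$ are non-decreasing, and we claim that
\[
G(y)=y-h+|\{u:z_u<y\}|.
\]
Indeed, let $a=G(y)$.
Then $F(a-1)<y\le F(a)$, so $F(a)=y$ and $a$ is not a threshold of $F$.
Also, $y_u<a$ if and only if $z_u<y$.
Equation~\eqref{eq:F} now gives $y=a+h-|\{u:z_u<y\}|$, as claimed.

One merge with the list of the $z_u$ therefore evaluates $G$ on all thresholds of the second half.
As $G$ preserves order, a second merge produces the sorted output.
Each of the $\log k$ levels of recursion takes $O(\log\log k)$ depth and $O(k)$ work.
\end{proof}

Next, we enclose the counter between two approximations.
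Bounding a monotone process by an upper and a lower trajectory is a familiar device (see, e.g.,~\cite{propp}), and the growing parameters below are in the spirit of accelerating cascades~\cite{colevishkin}.
What makes the device effective here is that every threshold between the two trajectories brings them closer together, so only a few thresholds can lie there.

\begin{lemma}
\label{lem:linear}
The counter problem of length $K$ can be solved in $O(\log K(\log\log K)^2)$ depth and $O(K)$ work.
\end{lemma}
\begin{proof}
Let $s\ge8$ be a power of two.
We reduce an instance of length $k>s^2$ to three instances of total length $4k/s$.

Cut the steps into $h=k/s^2$ blocks of length $s^2$.
Using Lemma~\ref{lem:thresholds}, compute the thresholds $X_b$ of each block $b=1,\dots,h$, and let $F_b$ be its map~\eqref{eq:F}.
Let $\alpha_b$ be the true value of the counter after $b$ blocks.
It suffices to find all $\alpha_b$: comparing $\alpha_{b-1}$ with $X_b$ decides every step of block $b$, and a prefix sum then gives all counter values.

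\emph{Two approximations.}
Divide each sorted list $X_b$ into $s$ groups of $s$ consecutive thresholds.
The \emph{lower instance} lists, block by block and group by group, the bound $\lceil x/s\rceil$ for the smallest member $x$ of the group.
The \emph{upper instance} does the same with the largest member.
Each has length $k/s$.
Solve both, and let $\ell_b$ and $u_b$ be $s$ times their respective counters after $b$ blocks.

Since the thresholds in $X_b$ are distinct integers, the bounds within a block of either instance are strictly increasing.
By Lemma~\ref{lem:thresholds}, they are the thresholds of that block.
For an integer $c$, we have $c<\lceil x/s\rceil$ if and only if $sc<x$.
Thus $\ell_b-\ell_{b-1}$ is $s$ times the number of groups of $X_b$ that lie entirely above $\ell_{b-1}$, and $u_b-u_{b-1}$ is $s$ times the number of groups with some member above $u_{b-1}$.
At most one group straddles any given point, so
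\[
F_b(\ell_{b-1})-s\le\ell_b\le F_b(\ell_{b-1}),
\qquad
F_b(u_{b-1})\le u_b\le F_b(u_{b-1})+s.
\]
As $\ell_0=\alpha_0=u_0=0$ and each $F_b$ is non-decreasing, $\ell_b\le\alpha_b\le u_b$ for all $b$.

\emph{The undecided thresholds.}
Let $Z_b=\{x\in X_b:\ell_{b-1}<x\le u_{b-1}\}$.
By~\eqref{eq:F},
\[
u_b-\ell_b\ \le\ F_b(u_{b-1})-F_b(\ell_{b-1})+2s\ =\ u_{b-1}-\ell_{b-1}-|Z_b|+2s.
\]
Summing over the blocks and using $u_h\ge\ell_h$ gives $\sum_b|Z_b|\le2sh=2k/s$.

Let $c_b=|\{x\in X_b:x>u_{b-1}\}|$ and $\gamma_b=c_1+\dots+c_b$.
Since $\ell_{b-1}\le\alpha_{b-1}\le u_{b-1}$,
\[
\alpha_b=\alpha_{b-1}+c_b+|\{x\in Z_b:\alpha_{b-1}<x\}|.
\]
The \emph{residual instance} lists, block by block, the bounds $x-\gamma_{b-1}$ for $x\in Z_b$, in increasing order.
These are again their own thresholds within each block.
By induction, the counter of this instance after block $b$ is $\alpha_b-\gamma_b$.
We pad it to length $2k/s$ and solve it, which gives all $\alpha_b$.
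Apart from the three calls, the reduction takes $O(k\log s)$ work and $O(\log k\log\log k)$ depth.

\emph{The recursion.}
At recursion level $i\ge0$, we use $s_i=4\cdot2^{2^i}$.
The instances at level $i$ then have total length at most $K/2^{2^i-1}$.
Let $i^*$ be the first level with $2^{2^{i^*}-1}\ge\log K$, so that $2^{i^*}=O(\log\log K)$.
Instances at level $i^*$, and instances of length at most $s_i^2$ at an earlier level $i$, are solved directly by Lemma~\ref{lem:thresholds} and a prefix sum.
Level $i^*$ takes $O(K)$ work.
Level $i<i^*$ takes $O(K2^i/2^{2^i})$ work, and these terms sum to $O(K)$.

The lower and upper instances are solved in parallel, followed by the residual instance.
Hence the longest chain of dependent calls has $O(2^{i^*})$ members, each of which contributes $O(\log K\log\log K)$ depth.
\end{proof}

\begin{theorem}
\label{thm:offline}
The schedule of an instance with at most $N$ jobs and $N$ slots can be computed in $O((\log N\log\log N)^2)$ depth and $O(N\log N)$ work.
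The same bounds hold for the results of $N$ operations on an initially empty queue, under the overwrite rule.
\end{theorem}
\begin{proof}
Building the instance from the operations, and building the lists at the leaves, takes $O(1)$ sorts and passes.
On each level of the tree, a job occurs at most once among the lists of each type $A$, $U$, $C$ and $Y$.
We store all lists of one type and level in a single array, sorted by node and job.
Apart from the counter problems, a level of either sweep then takes $O(1)$ passes of length $O(N)$.

The counter problems of one level have lengths $k_1,k_2,\dots$ with sum $O(N)$, and we join them into one.
To the $u$-th problem, append $k_u$ steps with bound $k_u$; these bring its counter to exactly $k_u$.
Then add $k_1+\dots+k_{u-1}$ to all its bounds, and concatenate the problems.
This takes $O(1)$ passes, since the extra steps can be created by merging the array with a copy of itself.

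Each sweep thus makes $O(\log N)$ calls to Lemma~\ref{lem:linear}, each of length $O(N)$.
Correctness is Lemma~\ref{lem:correct}.
\end{proof}

\begin{theorem}
\label{thm:pram}
Let $1\le d\le n$.
On a queue that never holds more than $n$ elements, the mixed-batch heap executes any batch of at most $d$ operations, under the overwrite rule, in $O((\log d\log\log d)^2)$ depth and $O(d\log n)$ work in the worst case.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:offline}, executing the batch and computing $\Delta_t$ takes the stated depth and $O(d\log d)$ work.

$\Refresh(i,t)$ consists of $O(1)$ passes and one selection, on arrays of length $O(2^id)$.
We assign $\lceil d/\log^2d\rceil$ processors to each level.
They complete $\Refresh(i,t)$ in $O(2^i\log^2d+\log^2(2^id))=O(2^i\log^2d)$ steps, so $O(\log^2d)$ steps in each of its $2^i$ rounds suffice.
The $q+1=O(\log(n/d))$ levels run in parallel, and each writes only to its own arrays.
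A maintenance stage therefore has $O(\log^2d)$ depth and $O(d\log(n/d))$ work.
\end{proof}

The work is optimal for comparison-based queues, since $2\lceil n/d\rceil$ batches can sort $n$ elements.

\subsection{I/O Analysis}
Apart from selection, our algorithms access their data only through passes.
We first record the cost of these standard primitives in the PEM model (cf.~\cite{pem}).

\begin{lemma}
\label{lem:pem}
On arrays of length $k$, a pass takes $O(\frac k{PB}+\log k)$ parallel I/Os, and a selection takes $O(\frac k{PB}+\log^3k)$ parallel I/Os.
\end{lemma}
\begin{proof}
We use $\min(P,\lceil k/B\rceil)$ processors, with nearly equal block-aligned shares.
A prefix sum needs two scans and a binary tree over the partial sums.
In a merge, each processor locates the inputs for its share of the output by binary search, and then scans them.
In a compaction, a prefix sum gives each processor a contiguous output range.
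The incomplete blocks at the ends of these ranges are assembled up a binary tree over the processors, in which each node passes on at most two incomplete blocks.

For selection, each processor finds the median of its share with a linear number of I/Os, using the scan-based algorithm of~\cite{bfprt}.
The median of these medians, weighted by share size, is found by merge sort in $O(\log^2k)$ parallel I/Os.
Partitioning around it discards at least a quarter of the records, and we repeat $O(\log k)$ times on geometrically shrinking arrays.
\end{proof}

\begin{theorem}
\label{thm:pem}
In the setting of Theorem~\ref{thm:pram}, and for every $P\ge1$, the mixed-batch heap executes a batch using
\[
O\left(\frac{d\log n}{PB}+\log^4d\right)
\]
amortized parallel I/Os.
\end{theorem}
\begin{proof}
We run one pass at a time, using all processors.
Each level of recursion in Lemma~\ref{lem:thresholds} takes $O(1)$ passes, also when it is applied to many equal blocks together.
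Lemma~\ref{lem:linear} makes $O(3^{i^*})=O((\log\log K)^2)$ calls in total, so it uses $O(\log K(\log\log K)^2)$ passes of total length $O(K)$.
Executing a batch therefore takes $O((\log d\log\log d)^2)$ passes of total length $O(d\log d)$.
By Lemma~\ref{lem:pem}, these cost $O(\frac{d\log d}{PB}+\log^4d)$ parallel I/Os.

We run each \Refresh{} to completion in its first round.
Level $i$ is refreshed at most $T/2^i$ times in the first $T$ rounds, so the amortized cost of maintenance is
\[
\sum_{i=0}^q2^{-i}\cdot O\left(\frac{2^id}{PB}+\log^3(2^id)\right)
=O\left(\frac{d\log(n/d)}{PB}+\log^3d\right).\qedhere
\]
\end{proof}

\section{Other Update Rules}
\label{sec:rules}
An \emph{update rule} $\mathcal R$ makes three choices for $\Upd(v,p)$:
\begin{itemize}
\item if $v$ is absent, it either \emph{inserts} $(v,p)$ or \emph{ignores} the call;
\item if $v$ is present with a larger priority, it either \emph{accepts} or \emph{refuses} the decrease;
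\item if $v$ is present with a smaller priority, it either accepts or refuses the increase.
\end{itemize}
So that elements can enter under every rule, we also allow $\Ins(v,p)$, where $v$ is \emph{fresh}, i.e., not named by any earlier operation.
The problem $\Eval(\mathcal R)$ is, given a sequence of \Ins, \Upd, \Del{} and \Ext{} operations with integer arguments, and a value $v^*$, to decide whether $v^*$ is present after the sequence is run on an empty queue.

\begin{lemma}
\label{lem:cc}
If $\mathcal R$ ignores absent values, and accepts decreases, increases or both, then $\Eval(\mathcal R)$ is $\CC$-complete.
\end{lemma}
\begin{proof}
Under such a rule, a value enters the queue at most once.
While it is present, its priority is the minimum, the maximum or the last of the priorities offered to it so far, according to the rule.
This \emph{nominal priority} can be computed in logarithmic space.

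For membership in $\CC$, create a wire with initial value $1$ for each inserted value.
For each \Ext, create a wire $y$ with initial value $0$.
Visit the values that have been inserted, and not named by a \Del, before this extraction, in increasing order of nominal priority and value.
For each, add a gate that puts $x\wedge y$ on its wire $x$, and $x\vee y$ on $y$.
These gates clear the first visited wire that carries $1$ and leave the other visited wires unchanged, which is the effect of \Ext.
The output is the wire of $v^*$, or a constant $0$ if $v^*$ is never inserted or is named by a \Del.

For hardness, represent each wire of a comparator circuit by a value that is present if and only if the wire carries $1$.
Initially, insert the values of the wires carrying $1$, with priority $0$.
For gate $g=1,2,\dots$, let $h=-5g$ if $\mathcal R$ accepts decreases, and $h=5g$ otherwise.
If the two wires of the gate are represented by $x$ and $y$, update the values of all other wires to $h+4$, and perform
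\[
\Upd(x,h+1),\quad\Upd(y,h+2),\quad\Ins(z,h+3),\quad\Ext
\]
with a fresh $z$.
By the choice of $h$, every update of a present value is accepted.
Afterwards, $x$ is absent, $y$ is present if and only if both $x$ and $y$ were, and $z$ is present if and only if at least one of them was.
Thus $y$ and $z$ represent the outputs of the gate.
We take $v^*$ to be the last value that represents the output wire.
\end{proof}

\begin{lemma}
\label{lem:p}
If $\mathcal R$ inserts absent values, and refuses decreases, increases or both, then $\Eval(\mathcal R)$ is $\PT$-complete.
\end{lemma}
\begin{proof}
The problem is in $\PT$ by direct simulation.
For hardness, number the gates of a circuit $1,2,\dots$ in topological order.

Suppose first that $\mathcal R$ refuses decreases, and take a NAND circuit.
Each input and gate is represented by a value that, once the node has been processed, is present if and only if the node evaluates to $1$.
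Insert the true inputs with priority $0$.
For gate $g$, whose inputs are represented by $x$ and $y$, let $h=-5g$ and perform
\[
\Upd(x,h+1),\quad\Upd(y,h+2),\quad\Ins(z_g,h+3),\quad\Ins(v_g,h+4),
\]
with $z_g$ and $v_g$ fresh, followed by two extractions.
All earlier priorities exceed $h+4$.
Hence a true input is left as it was, while a false input is inserted and then extracted again.
The extractions reach $v_g$ if and only if both inputs are true, so $v_g$ represents their NAND.
The value $z_g$ may remain, but it is never extracted later, since every later gate inserts two smaller elements of its own.
We take $v^*$ to be the value of the output gate.

The only remaining rule is the minimum rule.
Take a NOR circuit, and add an edge from its output to a final dummy gate, which is never processed.
Let $W$ be the number of edges plus two.
Each edge is represented by its own value, and we maintain the following invariant.
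Before gate $g$ is processed, the queue holds exactly the values of the edges that carry $1$, leave an input or a gate before $g$, and enter a gate $g'\ge g$; such a value has priority $g'W$.
Insertions establish the invariant for $g=1$.
To \emph{discard} a value $x$, we perform $\Upd(x,0)$ and \Ext.
As all other priorities are positive, this leaves $x$ absent and changes nothing else.

Let gate $g$ have $k$ outgoing edges, and let $z_0,\dots,z_k$ be fresh.
Perform $\Ins(z_0,gW+1)$ and \Ext, and discard the values of the two incoming edges.
Now $z_0$ is present if and only if the gate evaluates to $0$.
For $u=1,\dots,k$, let the $u$-th outgoing edge enter gate $g'$, and perform
\[
\Upd(z_{u-1},g'W),\quad\Ins(z_u,gW+u+1),\quad\Ext.
\]
If the gate evaluates to $0$, then $z_{u-1}$ is present with priority $gW+u$.
The increase is refused, $z_{u-1}$ is extracted, and $z_u$ remains.
If the gate evaluates to $1$, then $z_{u-1}$ is absent, so it is inserted with priority $g'W$.
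Since $gW+u+1<(g+1)W$, the extraction removes $z_u$.
In both cases $z_{u-1}$ correctly represents the $u$-th edge, and $z_u$ is present if and only if the gate evaluates to $0$.
Discarding $z_k$ restores the invariant.
We take $v^*$ to be the value of the edge into the dummy gate.
Both sequences can be written down in logarithmic space.
\end{proof}

\begin{theorem}
\label{thm:rules}
For the eight update rules, $\Eval(\mathcal R)$ is:
\begin{enumerate}
\item[(i)] in $\NC$ for the overwrite rule and for the rule under which \Upd{} does nothing;
\item[(ii)] $\CC$-complete for the three other rules that ignore absent values;
\item[(iii)] $\PT$-complete for the three other rules that insert absent values, including the minimum rule.
\end{enumerate}
The hardness results hold even for sequences without \Del.
\end{theorem}
\begin{proof}
Under the overwrite rule, \Ins{} is a special case of \Upd, and Theorem~\ref{thm:offline} gives the results of all extractions.
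The last operation that names or extracts $v^*$ decides whether it is present.
For the rule that does nothing, we first drop the updates.
Parts~(ii) and~(iii) are Lemmas~\ref{lem:cc} and~\ref{lem:p}, whose hardness reductions do not use \Del.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have shown that the bulk operations of a parallel priority queue need not be of a single kind.
When updates overwrite, any $d$ operations given in advance can be executed with their sequential results in $O((\log d\log\log d)^2)$ depth and optimal work, and their I/Os can be shared among any number of processors, up to an additive $O(\log^4d)$.
This includes the setting of Berney et al., in which updates are promised not to increase priorities.
For the minimum rule without that promise, polylogarithmic depth with polynomial work would imply $\NC=\PT$.

We have not determined the optimal depth.
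A batch can compute the OR of $\Omega(d)$ bits, so $\Omega(\log d)$ depth is necessary on a CREW PRAM~\cite{cdr}, and it remains open whether this can be attained.
We have also not implemented the structure, although the scans and merges on which it rests are standard GPU primitives.

\begin{thebibliography}{99}
\small

\bibitem{aksenov}
V.~Aksenov, P.~Kuznetsov, and A.~Shalyto.
Parallel combining: Benefits of explicit synchronization.
In \emph{OPODIS}, 2018. arXiv:1710.07588.

\bibitem{pem}
L.~Arge, M.~T. Goodrich, M.~Nelson, and N.~Sitchinava.
Fundamental parallel algorithms for private-cache chip multiprocessors.
In \emph{SPAA}, 2008.

\bibitem{sync}
B.~A. Berendsohn, E.~Gorbachev, and L.~Kozma.
The sync heap: Delete first, ask questions later.
arXiv:2608.07134, 2026.

\bibitem{berney}
K.~Berney, J.~Iacono, B.~Karsin, and N.~Sitchinava.
A parallel priority queue with fast updates for GPU architectures.
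arXiv:1908.09378.

\bibitem{bingmann}
T.~Bingmann, T.~Keh, and P.~Sanders.
A bulk-parallel priority queue in external memory with STXXL.
In \emph{SEA}, 2015. arXiv:1504.00545.

\bibitem{bfprt}
M.~Blum, R.~W. Floyd, V.~R. Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection.
\emph{J. Comput. Syst. Sci.}, 7(4), 1973.

\bibitem{brent}
R.~P. Brent.
The parallel evaluation of general arithmetic expressions.
\emph{J. ACM}, 21(2), 1974.

\bibitem{bfmz}
G.~S. Brodal, R.~Fagerberg, U.~Meyer, and N.~Zeh.
Cache-oblivious data structures and algorithms for undirected breadth-first search and shortest paths.
In \emph{SWAT}, 2004.

\bibitem{btz}
G.~S. Brodal, J.~L. Tr\"aff, and C.~D. Zaroliagis.
A parallel priority queue with constant time operations.
\emph{J. Parallel Distrib. Comput.}, 49(1), 1998.

\bibitem{chowdhury}
R.~A. Chowdhury and V.~Ramachandran.
Cache-oblivious shortest paths in graphs using buffer heap.
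In \emph{SPAA}, 2004.

\bibitem{cole}
R.~Cole.
An optimally efficient selection algorithm.
\emph{Inf. Process. Lett.}, 26(6), 1988.

\bibitem{colevishkin}
R.~Cole and U.~Vishkin.
Deterministic coin tossing and accelerating cascades: Micro and macro techniques for designing parallel algorithms.
In \emph{STOC}, 1986.

\bibitem{cdr}
S.~A. Cook, C.~Dwork, and R.~Reischuk.
Upper and lower time bounds for parallel random access machines without simultaneous writes.
\emph{SIAM J. Comput.}, 15(1), 1986.

\bibitem{cfl}
S.~A. Cook, Y.~Filmus, and D.~T.~M. L\^e.
The complexity of the comparator circuit value problem.
\emph{ACM Trans. Comput. Theory}, 6(4), 2014. arXiv:1208.2721.

\bibitem{dekel}
E.~Dekel and S.~Sahni.
A parallel matching algorithm for convex bipartite graphs and applications to scheduling.
\emph{J. Parallel Distrib. Comput.}, 1(2), 1984.

\bibitem{deo}
N.~Deo and S.~Prasad.
Parallel heap: An optimal parallel priority queue.
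\emph{J. Supercomput.}, 6(1), 1992.

\bibitem{glover}
F.~Glover.
Maximum matching in a convex bipartite graph.
\emph{Naval Res. Logist. Quart.}, 14(3), 1967.

\bibitem{ghr}
R.~Greenlaw, H.~J. Hoover, and W.~L. Ruzzo.
\emph{Limits to Parallel Computation: P-Completeness Theory}.
Oxford University Press, 1995.

\bibitem{hubschle}
L.~H\"ubschle-Schneider and P.~Sanders.
Communication efficient algorithms for top-$k$ selection problems.
In \emph{IPDPS}, 2016.

\bibitem{jaja}
J.~J\'aJ\'a.
\emph{An Introduction to Parallel Algorithms}.
Addison-Wesley, 1992.

\bibitem{jung}
H.~Jung, M.~Serna, and P.~Spirakis.
A parallel algorithm for two processors precedence constraint scheduling.
In \emph{ICALP}, 1991.

\bibitem{kruskal}
C.~P. Kruskal.
Searching, merging, and sorting in parallel computation.
\emph{IEEE Trans. Comput.}, C-32(10), 1983.

\bibitem{kumar}
V.~Kumar and E.~J. Schwabe.
Improved algorithms and data structures for solving graph problems in external memory.
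In \emph{SPDP}, 1996.

\bibitem{mayr}
E.~W. Mayr and A.~Subramanian.
The complexity of circuit value and network stability.
\emph{J. Comput. Syst. Sci.}, 44(2), 1992.

\bibitem{pinotti}
M.~C. Pinotti and G.~Pucci.
Parallel priority queues.
\emph{Inf. Process. Lett.}, 40(1), 1991.

\bibitem{propp}
J.~G. Propp and D.~B. Wilson.
Exact sampling with coupled Markov chains and applications to statistical mechanics.
\emph{Random Struct. Algorithms}, 9(1--2), 1996.

\end{thebibliography}

\end{document}
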